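# When Noising Bad Data Costs Only a Constant Factor: Dimension-Free Lower Bounds for Ambient Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambient Diffusion Omni learns from samples with an unknown corruption by adding Gaussian noise until they pass for noisy clean samples. We ask how much information this step destroys. Suppose that all we know about the bad data is a bound $b(t)$ on their squared Hellinger distance from the clean distribution at noise variance $t$, and that $b$ decays no faster than $1/t$. Take any finite model class $\mathcal P$ in any dimension, a failure probability $\delta\le\min\{1/16,1/|\mathcal P|\}$, and put $D=\log(|\mathcal P|/\delta)$. Given $n$ clean and $m\gtrsim D$ bad samples, we noise the $j$-th bad sample until $b$ falls to about $D/j$. One estimator built on these noised samples is then minimax optimal for every metric loss at once, among all estimators that see the raw data, up to universal constant factors in $n$, $m$, $b$ and the loss. The condition on $b$ is sharp among power laws. For log-concave models we prove the same against corruptions bounded in Wasserstein distance, with the radius enlarged by a factor $O(1+\log_+(m/n)+\sqrt{D/n})$. This rests on a converse to the contraction of distances under noise. In its simplest form, it replaces the dimension in the classical Wasserstein smoothing inequality by the Bhattacharyya distance between the two log-concave measures.

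## 1 Introduction

Clean training data are scarce and imperfect data are plentiful. Ambient Diffusion Omni (Ambient-o), due to Daras et al. [1], uses both without modeling the imperfection. It adds noise to each bad sample until a classifier can no longer recognize it, and from then on treats it as a clean sample with Gaussian noise. An unknown corruption is exchanged for a known one.

The exchange looks expensive. Noise is added in every direction, while the corruption may occupy very few. The analysis in [1] compares two upper bounds in dimension one and leaves lower bounds open. The question behind that open problem is whether the reduction itself is the right one: *could an algorithm that looks at the raw bad samples do substantially better?*

Our first result says that it cannot, against the worst corruption consistent with what an ideal classifier reports. Such a classifier measures how far apart the two distributions are at each noise level. We assume an upper bound on this curve that decays no faster than the reciprocal of the noise variance. The contraction bound of [1] is of this kind. We give an estimator that meets a bias–variance bound at all noise levels simultaneously. We then show that these bounds exhaust the information in the data, up to constants: any two distributions that satisfy them can be confused by an admissible corruption. This step needs no assumption on the two distributions, and no constant depends on the dimension. Minimax optimality follows for each finite model class and each metric loss, at failure probabilities below the reciprocal of the class size. Infinite classes are covered through nets when there are enough clean samples.

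Our second result concerns a more physical description of bad data, in which each sample has been moved by a root-mean-square distance of at most $\varepsilon$. The lower bound must now be realized by an actual displacement of the samples. This requires reversing the principle that noise brings distributions together: we must show that distributions which merge quickly were close to begin with. We prove such a converse for log-concave measures, with no dependence on the dimension, the condition number or the Poincaré constant.

The optimal annotation is a small change to Ambient-o. A small bias is harmless in a few samples and harmful in many, so the classifier threshold should tighten as more bad samples are admitted.

## 2 Background and Related Work

**Notation.** For a probability measure $p$ on $\mathbb R^d$, let $p_t=p\circledast\mathcal N(0,tI)$ and $p_0=p$. Thus $t$ is the noise variance. We use the squared Hellinger and Bhattacharyya distances
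$$h^2(p,q)=1-\int\sqrt{dp\,dq},\qquad B(p,q)=-\log\int\sqrt{dp\,dq},$$
the relative entropy $\mathrm{KL}$, and the quadratic Wasserstein distance $W_2$. We write $\log_+=\max\{\log,0\}$.

**Learning from noisy data.** A sample $y$ with known noise level $s$ can train the denoisers at all levels $t>s$ [2]. If its loss at level $t$ receives weight $1/(2(t-s)^2)$, then differences of total losses between models are differences of $-\log p_s(y)$ [3]. We therefore describe training in terms of likelihoods.

**Learning under unknown corruption.** Ambient-o [1] introduced the reduction studied here. Ambient Dataloops [4] iterates it, and its analysis also compares upper bounds. Wei et al. [5] prove faster contraction for stationary Gaussians that agree at low frequencies. Self-Cleaning Diffusion [6] argues that noising can be wasteful and first transports the bad samples toward the clean ones. This is compatible with our results, which concern the worst corruption in a class.

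**Minimax theory under Wasserstein corruption.** Sharp rates are known for specific problems, including location, covariance, regression and pointwise density estimation [7, 8]. Jaffe et al. [9] study trade-offs between variance and sensitivity through Hellinger–Kantorovich geometry. The closest result for diffusion models is that of Luo et al. [10]. They find minimax rates under a Wasserstein shift for compactly supported distributions, for score and KL losses, with constants depending on the ambient or intrinsic dimension. Our theorems hold class by class and loss by loss, combine clean and bad samples, and have universal constants.

**Smoothing and transport.** The heat flow turns closeness in Wasserstein or Hellinger–Kantorovich distance [11] into closeness in Hellinger distance [12]. The standard estimate for undoing the smoothing loses a term of order $\sqrt{td}$; see, for example, [13]. We are not aware of an earlier dimension-free converse of the kind in Theorem 4.6.

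**Borrowed tools.** Estimation by robust pairwise tests goes back to Le Cam and Birgé [14], and our bounded statistic is that of Baraud and Birgé [15]. Passing from confusable pairs to minimax risk follows Donoho and Liu [16]. Noising followed by posterior sampling is the operation behind SDEdit [17] and the proximal sampler [18]. We use convexity of entropy along transport interpolations [19, 20], in the manner of the transport inequalities in [21, 22].

## 3 Method

**Problem Setting.** The target $p$ is an unknown member of a class $\mathcal P$ of probability measures on $\mathbb R^d$. We observe $n\ge0$ clean samples from $p$ and $m$ bad samples. All are independent. The bad samples may have different laws, each lying in one of the following sets.

* *Profile model.* For a known nonincreasing $b:(0,\infty)\to(0,\infty)$,
$$\mathcal Q_b(p)=\{q:\ h^2(q_t,p_t)\le b(t)\ \text{ for all }t>0\}.$$
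* *Transport model.* For a known $\varepsilon>0$,
$$\mathcal W_\varepsilon(p)=\{q:\ W_2(q,p)\le\varepsilon\}.$$

The profile model records what the classifier of [1] measures. The best balanced logistic classifier between $p_t$ and $q_t$ improves on chance by their Jensen–Shannon divergence, which equals $h^2(p_t,q_t)$ up to constant factors.

We call $b$ **slow** if $t\,b(t)$ is nondecreasing. Slow profiles are continuous, and sums of slow profiles are slow. A constant profile covers a fixed fraction of outliers. A multiple of $t^{-1/2}$ covers the bound in [1, Theorem 4.2]. The profile $b(t)=\varepsilon^2/(8t)$ satisfies $\mathcal W_\varepsilon(p)\subseteq\mathcal Q_b(p)$, and we use it whenever we run the algorithm in the transport model.

Put $c=10^4$ and $C=200c$. We have not optimized these constants.

**Assumption 3.1.** We are given $\delta\in(0,1/16]$ and a finite candidate set $\mathcal F\subseteq\mathcal P$. With
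$$D=\log(|\mathcal F|/\delta),$$
we have $m\ge CD$, and one of the following holds:

1. $\mathcal F=\mathcal P$;
2. $n\ge CD$, and every $p\in\mathcal P$ has some $\bar p\in\mathcal F$ with $h^2(p,\bar p)\le D/(n+m)$.

### 3.1 Staggered annotation

Let $L=\lfloor\log_2(m+1)\rfloor$. Form disjoint blocks of bad samples of sizes $m_k=2^{k-1}$, for $k=1,\dots,L$. Add independent Gaussian noise of variance
$$t_k=\inf\{t>0:\ b(t)\le D/m_k\}$$
to each sample in block $k$. Discard the block if $t_k=\infty$. The clean samples form block $0$, with $m_0=n$ and $t_0=0$.

In the transport model, $t_k=\varepsilon^2m_k/(8D)$. The noise variance of a sample thus grows linearly with its position in the dataset.

### 3.2 Training by pairwise comparison

For candidates $r,r'\in\mathcal F$, define the separation of block $k$ as
$$s_k(r,r')=m_k\,h^2(r_{t_k},r'_{t_k}).$$
Empty or discarded blocks have separation zero. If $\max_k s_k(r,r')\ge1600D$, the candidates are compared on the first block attaining the maximum. Candidate $r$ *loses* if
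$$\sum_{y\in\text{block }k}\frac{\sqrt{r'_{t_k}(y)}-\sqrt{r_{t_k}(y)}}{\sqrt{r'_{t_k}(y)}+\sqrt{r_{t_k}(y)}}\ \ge\ 0 .$$
Densities are taken with respect to a common dominating measure, and $0/0=0$. Each summand is $\tanh$ of one quarter of the difference between the two per-sample losses.

In case 1 of Assumption 3.1 the clean block needs no protection. There we instead set $s_0=nB(r,r')$, and $r$ loses on block $0$ if its likelihood is at most that of $r'$.

The output $\hat p$ is a candidate that never loses, or an arbitrary candidate if there is none.

## 4 Theory

All proofs are in the Appendix. We begin with what the algorithm achieves.

**Theorem 4.1 (Bias and variance at all noise levels).** *Let $b$ be slow and let Assumption 3.1 hold. If the bad samples have laws in $\mathcal Q_b(p)$, then with probability at least $1-\delta$ the output $p'=\hat p$ satisfies*
$$B(p,p')\le\frac{cD}{n},\qquad h^2(p_t,p'_t)\le c\,\max\Big\{b(t),\frac Dm\Big\}\quad\text{for all }t>0. \tag{4.1}$$

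The first bound is void if $n=0$. At noise level $t$, the bad data count as $\min\{m,D/b(t)\}$ clean samples. When $m>n$, they improve on the clean bound as soon as $b(t)<D/n$.

**The bias–variance bounds are complete.** For a corruption model $\mathcal Q$, call $p$ and $p'$ *confusable at* $(n',m',\mathcal Q)$ if there are $q\in\mathcal Q(p)$ and $q'\in\mathcal Q(p')$ such that every test between
$$p^{\otimes n'}\otimes q^{\otimes m'}\qquad\text{and}\qquad p'^{\otimes n'}\otimes q'^{\otimes m'}$$
errs with probability greater than $\frac14e^{-D/4}$ under one of the two. Sample sizes are rounded down. The test knows all four distributions and sees the samples with no added noise.

**Theorem 4.2 (Matching lower bound for arbitrary distributions).** *Let $b$ be slow and $m\ge CD$. Any two probability measures on $\mathbb R^d$ that satisfy (4.1) are confusable at $(n/C,\ m/C,\ \mathcal Q_{Cb})$.*

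**Theorem 4.3 (Matching lower bound under transport).** *Let $n\ge1$ and $m\ge CD$. Any two log-concave probability measures on $\mathbb R^d$ that satisfy (4.1) with $b(t)=\varepsilon^2/(8t)$ are confusable at $(n/C,\ m/C,\ \mathcal W_{C\Gamma\varepsilon})$, where*
$$\Gamma=1+\log_+(m/n)+\sqrt{D/n}.$$

If $n\ge D$ and a fixed fraction of the data is clean, then $\Gamma$ is bounded by a constant.

**Comparing with every other algorithm.** Let $\ell$ be a pseudometric on a set containing $\mathcal P$. Examples are total variation at a chosen noise level, a Wasserstein distance, or the error in a single statistic. Let $\mathcal R_\ell(n,m,\mathcal Q)$ be the infimum of the radii $u$ such that some estimator has loss at most $u$ with probability at least $1-\delta$, for every $p\in\mathcal P$ and all bad laws in $\mathcal Q(p)$. That estimator sees the raw data and may be designed for $\ell$.

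**Corollary 4.4 (One estimator for all losses).** *Let Assumption 3.1 hold with $\delta\le1/|\mathcal F|$. In the profile model with slow $b$, with probability at least $1-\delta$,*
$$\ell(p,\hat p)\le2\,\mathcal R_\ell(n/C,\ m/C,\ \mathcal Q_{Cb})\qquad\text{for all }\ell\text{ simultaneously}.$$
*In the transport model, if $n\ge1$ and all members of $\mathcal P$ are log-concave, the same holds with $\mathcal W_{C\Gamma\varepsilon}$ in place of $\mathcal Q_{Cb}$.*

> **Takeaway 1.** For a slow profile and at high confidence, noising the bad data costs at most a universal constant factor in the sample sizes, the corruption level and the loss.

**A worst-case corruption is a diffusion model.** The corruption behind Theorem 4.2 adds noise to a clean sample and then restores it with the wrong prior. This erases the fine features that separate the hypotheses. The point is that it disturbs coarse features so little that the profile is respected at every higher noise level too.

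**Theorem 4.5 (A channel that hides the truth).** *Let $b$ be slow, let $\eta>0$, and let $\mu$ be a probability measure on $\mathbb R^d$. There is a Markov kernel $M$ such that every $p$ with*
$$\mathrm{KL}(p_t\|\mu_t)\le\max\{b(t),\eta\}\quad\text{for all }t>0$$
*satisfies $Mp\in\mathcal Q_{2b}(p)$ and $\mathrm{KL}(Mp\|\mu)\le\eta$.*

The kernel does not depend on $p$. Theorem 4.2 therefore holds even if one channel acts under both hypotheses and is revealed to the test.

For the same reason, the kernel gives lower bounds at constant confidence. Suppose $\mathcal P$ contains at least $\max\{4,e^{D/10}\}$ measures at pairwise $\ell$-distance at least $u$. Suppose that for a common $\mu$ they satisfy $\mathrm{KL}(p\|\mu)\le cD/n$ and $\mathrm{KL}(p_t\|\mu_t)\le c\max\{b(t),D/m\}$ for all $t$. Apply Theorem 4.5 with $cb$ and $\eta=cD/m$. Then $n/C$ clean and $m/C$ bad samples carry mutual information at most $D/100$ about the truth. By Fano's inequality, every estimator has loss at least $u/2$ with probability at least $0.4$ for one of these measures.

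**A converse to contraction under noise.** Any two measures satisfy $h^2(p_t,p'_t)\le W_2^2(p,p')/(8t)$. Theorem 4.3 needs the opposite direction.

**Theorem 4.6 (Dimension-free converse).** *Let $p,p'$ be log-concave probability measures on $\mathbb R^d$, and write $\beta(t)=B(p_t,p'_t)$. For every $T>0$:*

*(a)* $\;W_2(p,p')\le W_2(p_T,p'_T)+\sqrt{8T\,B(p,p')}$.

*(b) There is a probability measure $q$ with*
$$W_2(p,q)\le40\int_0^{\sqrt T}\sqrt{\beta(\sigma^2)}\,d\sigma\qquad\text{and}\qquad h^2(q,p')\le3\beta(T).$$

The triangle inequality gives (a) with $2\sqrt{Td}$ as the last term. Part (b) says that a displacement of the stated size makes the two distributions as hard to distinguish, up to a constant, as Gaussian noise of variance $T$ does.

Log-concavity cannot simply be dropped. Let $p,p'$ live on $\{0,1\}$ and give mass $1/2$ and $1/2+\theta$ to the point $1$. Bounding $B$ by half the $\chi^2$-divergence gives $\beta(t)\le\min\{2\theta^2,\theta^2/(2t)\}$. At $T=12$, the second conclusion of (b) forces $q(x>1/2)\ge(1+\theta)/2$. Hence $W_2(p,q)\ge\sqrt{\theta/8}$, while the integral is $O(\theta)$.

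**When noising is wasteful.** Call a method *noise-and-forget* if it fixes noise levels in advance, sees only the noised samples, and must succeed whenever these are independent and each input at level $t$ has a law within $h^2\le b(t)$ of $p_t$. Here $b(0)=b(0+)$. The proof of Theorem 4.1 uses only this information.

**Proposition 4.7 (The exponent one is sharp).** *Let $b(t)=t^{-\gamma}$ with $\gamma>1$, and let $d=1$ and $n=0$. For each $m$ there are two point masses between which every noise-and-forget test has worst-case error at least $e^{-2}/4$. Yet for every fixed $A\ge1$, a test using $m/A$ raw samples from the model $\mathcal Q_{Ab}$ has error $O(m^{-1/\gamma})$.*

> **Takeaway 2.** Among profiles $t^{-\gamma}$, noise-and-forget is optimal for all finite classes, in the sense of Corollary 4.4, exactly when $\gamma\le1$.

**Training with the ordinary loss.** In the transport model, the pairwise comparisons can be replaced by plain loss minimization, at the price of a logarithm and a weaker confidence level.

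**Proposition 4.8.** *In the transport model, under case 1 of Assumption 3.1, let $\tilde p$ maximize the likelihood of the annotated data over $\mathcal P$. With probability at least $0.99$, the measure $p'=\tilde p$ satisfies (4.1) with $cL$ in place of $c$. If also $\mathcal P$ is log-concave, $n\ge1$ and $m\ge CLD$, then on this event $p$ and $\tilde p$ are confusable at $(n/(CL),\ m/(CL),\ \mathcal W_{CL\Gamma\varepsilon})$.*

## 5 Limitations and Future Work

Our lower bounds concern the reduction of [1] with a new annotation rule. They do not assert that the particular pooled kernel estimator analyzed there is optimal. Corollary 4.4 requires $\delta\le1/|\mathcal F|$; at constant confidence we have only the packing criterion after Theorem 4.5. The profile or radius must be known, and optimality is against the worst corruption it permits. The estimators search over the candidate set, and we make no computational claim.

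Several questions remain. Fast profiles arise naturally [5], and Proposition 4.7 shows that they can call for a different method. We do not know whether the factor $\Gamma$ is necessary. We also do not treat the use of crops at low noise.

## 6 Conclusion

With staggered noise levels, the reduction from unknown corruption to Gaussian noise keeps all but a constant factor of the usable information, for slow profiles and at high confidence. For log-concave models the same holds for corruptions of bounded energy, up to the factor $\Gamma$. No constant in either statement depends on the dimension.

## References

1. G. Daras, A. Rodriguez-Munoz, A. Klivans, A. Torralba, C. Daskalakis. Ambient Diffusion Omni: Training good models with bad data. arXiv:2506.10038.
2. G. Daras, A. Dimakis, C. Daskalakis. Consistent diffusion meets Tweedie. ICML, 2024.
3. X. Kong, R. Brekelmans, G. Ver Steeg. Information-theoretic diffusion. ICLR, 2023.
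4. A. Rodriguez-Munoz et al. Ambient Dataloops: Generative models for dataset refinement. arXiv:2601.15417.
5. A. Wei et al. Ambient Diffusion Policy: Imitation learning from suboptimal data in robotics. arXiv:2606.12365.
6. A. Rodriguez-Munoz et al. Self-cleaning diffusion models. arXiv:2612.09537.
7. Z. Liu, P.-L. Loh. Robust W-GAN-based estimation under Wasserstein contamination. arXiv:2101.07969.
8. P. Chao, E. Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.
9. A. Q. Jaffe, C. Yang, N. García Trillos, B. Sen. Optimal tradeoffs between variance and sensitivity, via Hellinger–Kantorovich geometry. arXiv:2610.35858.
10. W. Luo, N. K. Chada, S. Zhang, L. Yu. Robustness of diffusion models under distribution shift. arXiv:2609.27546.
11. M. Liero, A. Mielke, G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. Invent. Math., 2018.
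12. G. Luise, G. Savaré. Contraction and regularizing properties of heat flows in metric measure spaces. Discrete Contin. Dyn. Syst. S, 2021.
13. Z. Goldfeld, K. Greenewald. Gaussian-smooth optimal transport: Metric structure and statistical efficiency. arXiv:2001.09206.
14. L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist., 2006.
15. Y. Baraud, L. Birgé. Rho-estimators revisited: General theory and applications. Ann. Statist., 2018.
16. D. Donoho, R. Liu. Geometrizing rates of convergence, II. Ann. Statist., 1991.
17. C. Meng et al. SDEdit: Guided image synthesis and editing with stochastic differential equations. ICLR, 2022.
18. Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.
19. R. McCann. A convexity principle for interacting gases. Adv. Math., 1997.
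20. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
21. D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms and applications. arXiv:1504.06147.
22. M. Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. Electron. Commun. Probab., 2018.
23. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
24. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

## A Theoretical Results

We use the following standard properties throughout; see, for example, [23, Chapter 2] for the comparison and testing inequalities.

**Fact 1.**

* The function $h$ is a metric, $h^2\le d_{\rm TV}\le\sqrt2\,h$, and $h^2\le B\le\mathrm{KL}/2$. If $h^2\le1/2$, then $B\le2h^2$.
* Both $h^2$ and $\mathrm{KL}$ are jointly convex and weakly lower semicontinuous. Markov kernels do not increase $h$, $B$ or $\mathrm{KL}$.
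* The distance $B$ adds over products. Every test between $P$ and $Q$ errs with probability at least $\frac14e^{-2B(P,Q)}$ under one of them.
* Between $\mathcal N(x,tI)$ and $\mathcal N(y,tI)$, we have $B=|x-y|^2/(8t)$ and $\mathrm{KL}=|x-y|^2/(2t)$. By convexity, $h^2(q_t,p_t)\le W_2^2(q,p)/(8t)$ and $\mathrm{KL}(q_t\|p_t)\le W_2^2(q,p)/(2t)$.

### A.1 The upper bound

*Proof of Theorem 4.1.* In case 1 of Assumption 3.1, put $\bar p=p$.

**Step 1: the output is not separated from $\bar p$.** A noised sample in block $k\ge1$ has a law within $h^2\le D/m_k$ of $p_{t_k}$. This follows from continuity of $b$ when $t_k>0$, and from lower semicontinuity when $t_k=0$. By the triangle inequality, every sample in block $k\ge0$ has a law within $h^2\le4D/m_k$ of $\bar p_{t_k}$.

Suppose $\bar p$ and $r$ are compared on block $k$ with the bounded statistic. Then $h^2(\bar p_{t_k},r_{t_k})\ge1600D/m_k$, so Lemma A.2 applies. With probability at least $1-e^{-D}$ the statistic is negative, so $r$ loses and $\bar p$ does not. For a likelihood comparison on block $0$, Markov's inequality applied to the square root of the likelihood ratio bounds the failure probability by $e^{-nB(p,r)}\le e^{-D}$.

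By a union bound, $\bar p$ wins all its comparisons with probability at least $1-|\mathcal F|e^{-D}=1-\delta$. On this event an undefeated candidate exists, and it cannot have been compared with $\bar p$. Thus
$$\max_k s_k(\bar p,\hat p)<1600D. \tag{A.1}$$

**Step 2: from blocks to all noise levels.** The function $H(t)=h^2(\bar p_t,\hat p_t)$ is nonincreasing. Fix $t>0$.

* If $t<t_1$, then $b(t)>D>1\ge H(t)$.
* If $t_k\le t<t_{k+1}$ with $1\le k<L$, then $b(t)>D/(2m_k)$. Hence $H(t)\le1600D/m_k\le3200\,b(t)$.
* If $t\ge t_L$, then $H(t)\le1600D/m_L\le6400D/m$, because $m_L>m/4$.

So $H(t)\le6400\max\{b(t),D/m\}$. Since $h^2(p_t,\bar p_t)\le D/m$, the triangle inequality gives the second bound in (4.1) with constant $81^2\le c$.

In case 1, the first bound is part of (A.1). In case 2, the triangle inequality gives $h^2(p,\hat p)\le41^2D/n\le1/2$, so $B(p,\hat p)\le2\cdot41^2D/n\le cD/n$. $\square$

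### A.2 Hiding the truth within a profile

**Fact 2 (Gaussian entropy contraction [24, Chapter 5]).** *For any probability measure $\lambda$, any $x\in\mathbb R^d$ and $0<T\le t$,*
$$\mathrm{KL}\big(\lambda\circledast\mathcal N(0,(t-T)I)\,\big\|\,\mathcal N(x,tI)\big)\le\frac Tt\,\mathrm{KL}\big(\lambda\,\big\|\,\mathcal N(x,TI)\big).$$

After centering and rescaling, this is the decay of entropy along the Ornstein–Uhlenbeck semigroup.

*Proof of Theorem 4.5.* Let $T=\inf\{t>0:b(t)\le\eta\}$. If $T=0$, take the identity kernel; lower semicontinuity gives $\mathrm{KL}(p\|\mu)\le\eta$. If $T=\infty$, let $M$ output a fresh sample from $\mu$; then $h^2(p_t,\mu_t)\le b(t)/2$ for all $t$.

Otherwise $b(T)=\eta$. Given an input $X$, let $M$ form $Y=X+\sqrt TZ$ with $Z$ standard Gaussian. It then outputs a draw $\tilde X$ from the posterior given $Y$, computed with prior $\mu$. Take $X\sim p$, and let $q=Mp$ be the law of $\tilde X$. Let $\lambda_x$ be the conditional law of $Y$ given $\tilde X=x$.

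Compare the law of $(\tilde X,Y)$ with the reference law $\mu(dx)\,\mathcal N(x,TI)(dy)$. The two have the same conditional law of $x$ given $y$, so their relative entropy is $\mathrm{KL}(p_T\|\mu_T)$. The chain rule in the other order gives
$$\mathrm{KL}(q\|\mu)+\int\mathrm{KL}\big(\lambda_x\|\mathcal N(x,TI)\big)\,q(dx)=\mathrm{KL}(p_T\|\mu_T)\le\eta. \tag{A.2}$$
In particular, $\mathrm{KL}(q\|\mu)\le\eta$. It remains to check the profile.

For $t\le T$ we have $\eta\le b(t)$, and so
$$h(q_t,p_t)\le h(q,\mu)+h(\mu_t,p_t)\le\sqrt{\eta/2}+\sqrt{b(t)/2}\le\sqrt{2b(t)}.$$

For $t>T$, write both distributions as mixtures over the same measure $q$:
$$p_t=\int\lambda_x\circledast\mathcal N(0,(t-T)I)\,q(dx),\qquad q_t=\int\mathcal N(x,tI)\,q(dx).$$
The first identity holds because $Y\sim p_T$. Joint convexity, Fact 2 and (A.2) give
$$\mathrm{KL}(p_t\|q_t)\le\frac Tt\,\eta=\frac{T\,b(T)}t\le b(t),$$
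where the last step uses that $b$ is slow. $\square$

The proofs of Theorems 4.2 and 4.3 use only that $c\ge1$ and $C=200c$. Both end with the following observation. Suppose
$$B(p,p')\le cD/n\qquad\text{and}\qquad h^2(q,q')\le6cD/m. \tag{A.3}$$
Since $m\ge CD$, we have $B(q,q')\le12cD/m$. The two product laws with $n/C$ clean and $m/C$ bad samples are then at Bhattacharyya distance at most $13cD/C<D/8$. By Fact 1, every test errs with probability greater than $\frac14e^{-D/4}$ under one of them.

*Proof of Theorem 4.2.* Let $\mu=(p+p')/2$. Bounding $\mathrm{KL}$ by $\chi^2$ gives
$$\mathrm{KL}(p_t\|\mu_t)\le\int\frac{(p_t-p'_t)^2}{2(p_t+p'_t)}\le2h^2(p_t,p'_t),$$
and the same holds for $p'$. Apply Theorem 4.5 with profile $2cb$ and $\eta=2cD/m$. The measures $q=Mp$ and $q'=Mp'$ lie in $\mathcal Q_{4cb}(p)$ and $\mathcal Q_{4cb}(p')$. Both are within $h^2\le\eta/2$ of $\mu$. Hence $h^2(q,q')\le2\eta=4cD/m$, and (A.3) holds. $\square$

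### A.3 Reversing the contraction

For a measure with density $\alpha$, write $\mathrm{Ent}(\alpha)=\int\alpha\log\alpha$.

**Fact 3 (Convexity along generalized geodesics [20, Proposition 9.3.9]).** *Let $U$ have a density and a finite second moment. Let $S_0,S_1$ be the optimal (Brenier) maps from its law to measures $\alpha_0,\alpha_1$ with finite second moments and finite entropies. For $a\in[0,1]$, the law $\alpha_a$ of $(1-a)S_0(U)+aS_1(U)$ satisfies*
$$\mathrm{Ent}(\alpha_a)\le(1-a)\mathrm{Ent}(\alpha_0)+a\,\mathrm{Ent}(\alpha_1).$$

When $S_0$ is the identity, this is McCann's displacement convexity [19].

For a prior $r$, let $R^r_t$ be the posterior kernel. It sends $y$ to the law of $X\sim r$ given $X+\sqrt tZ=y$. The next lemma is the main step.

**Lemma A.1 (One denoising step).** *Let $p,p'$ be log-concave densities, let $t>0$, and let $\alpha,\alpha'$ be probability measures with finite second moments. Then*
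$$W_2(R^p_t\alpha,\,R^{p'}_t\alpha')\le W_2(\alpha,\alpha')+\sqrt{2t}\Big(\sqrt{\mathrm{KL}(\alpha\|p_t)}+\sqrt{\mathrm{KL}(\alpha'\|p'_t)}+2\sqrt{B(p,p')}\Big).$$

Each denoiser subtracts a noise vector whose length can be of order $\sqrt{td}$. The proof couples these two vectors so that their difference has no such factor.

*Proof.* We may assume that the right side is finite. Let $\omega=e^{B(p,p')}\sqrt{pp'}$, which is a log-concave probability density. The function $\log(p/p')$ is $\omega$-integrable, because $\sqrt{uv}\,|\log(u/v)|\le|u-v|$. Its contributions to the two relative entropies cancel, so
$$\mathrm{KL}(\omega\|p)+\mathrm{KL}(\omega\|p')=2B(p,p'). \tag{A.4}$$

For a density $r$, let $N^r_y$ be the posterior law of the noise given the observation $y$. Its density is $z\mapsto r(y-z)\phi_t(z)/r_t(y)$, where $\phi_t$ is the density of $\mathcal N(0,tI)$.

Draw $Y\sim\alpha$. Let $Y'$ and $\bar Y$ be its images under the optimal maps from $\alpha$ to $\alpha'$ and to $\omega_t$. The pair $(Y,Y')$ is an optimal coupling. Fact 3, with $U=Y$, applies to both $(Y,\bar Y)$ and $(Y',\bar Y)$. We claim that
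$$\Big(\mathbb E\,W_2^2(N^p_Y,N^\omega_{\bar Y})\Big)^{1/2}\le\sqrt{2t}\Big(\sqrt{\mathrm{KL}(\alpha\|p_t)}+\sqrt{\mathrm{KL}(\omega\|p)}\Big). \tag{A.5}$$

**Step 1: fixed observations.** Put $V=-\log p$ and $V_t=-\log p_t$. The function $V$ is convex and bounded below. For $y\in\mathbb R^d$ and a law $\kappa$ with finite second moment, define
$$\Phi(y,\kappa)=V_t(y)+\mathrm{KL}(\kappa\|N^p_y)=\mathrm{Ent}(\kappa)+\int\Big(V(y-z)+\frac{|z|^2}{2t}\Big)\kappa(dz)+\frac d2\log(2\pi t).$$

Fix $y_0,y_1$ and $a\in(0,1)$, and let $y_a=(1-a)y_0+ay_1$. Let $(Z_0,Z_1)$ be an optimal coupling of $\kappa_0=N^p_{y_0}$ and $\kappa_1=N^\omega_{y_1}$. Both are log-concave densities, so they have finite moments and entropies. Let $\kappa_a$ be the law of $Z_a=(1-a)Z_0+aZ_1$.

Along this interpolation, the entropy term of $\Phi$ is convex by Fact 3, and the $V$ term is convex because $V$ is. For the quadratic term,
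$$|Z_a|^2=(1-a)|Z_0|^2+a|Z_1|^2-a(1-a)|Z_0-Z_1|^2.$$
Since $\Phi(y_a,\kappa_a)\ge V_t(y_a)$ and $\Phi(y_0,\kappa_0)=V_t(y_0)$, we obtain
$$\frac{a(1-a)}{2t}W_2^2(N^p_{y_0},N^\omega_{y_1})\le(1-a)V_t(y_0)+aV_t(y_1)-V_t(y_a)+a\,\mathrm{KL}(N^\omega_{y_1}\|N^p_{y_1}). \tag{A.6}$$

**Step 2: averaging over observations.** The function $V_t$ is bounded below and, by Jensen's inequality, grows at most quadratically. Its expectations below are therefore finite. Let $Y_a=(1-a)Y+a\bar Y$. Nonnegativity of $\mathrm{KL}(\mathrm{law}(Y_a)\|p_t)$ and Fact 3 give
$$-\mathbb EV_t(Y_a)\le\mathrm{Ent}(\mathrm{law}(Y_a))\le(1-a)\mathrm{Ent}(\alpha)+a\,\mathrm{Ent}(\omega_t).$$
Taking expectations in (A.6) at $(y_0,y_1)=(Y,\bar Y)$ yields
$$\frac{a(1-a)}{2t}\,\mathbb EW_2^2(N^p_Y,N^\omega_{\bar Y})\le(1-a)\mathrm{KL}(\alpha\|p_t)+a\Big[\mathrm{KL}(\omega_t\|p_t)+\mathbb E\,\mathrm{KL}(N^\omega_{\bar Y}\|N^p_{\bar Y})\Big].$$
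By the chain rule for the pair (observation, noise), the bracket equals $\mathrm{KL}(\omega\|p)$. Divide by $a(1-a)$ and use $\inf_{0<a<1}\big(u/a+v/(1-a)\big)=(\sqrt u+\sqrt v)^2$. This proves (A.5). The same argument proves it with $(p',\alpha',Y')$ in place of $(p,\alpha,Y)$.

**Step 3: subtracting the noise.** The measure $R^p_t(y)$ is the law of $y-Z$ with $Z\sim N^p_y$. Hence
$$W_2\big(R^p_t(Y),R^{p'}_t(Y')\big)\le|Y-Y'|+W_2(N^p_Y,N^\omega_{\bar Y})+W_2(N^\omega_{\bar Y},N^{p'}_{Y'}).$$
By joint convexity of $W_2^2$, the $L^2$ norm of the left side is at least $W_2(R^p_t\alpha,R^{p'}_t\alpha')$. Apply Minkowski's inequality and both versions of (A.5) to the right side. Finally, (A.4) gives $\sqrt{\mathrm{KL}(\omega\|p)}+\sqrt{\mathrm{KL}(\omega\|p')}\le2\sqrt{B(p,p')}$. $\square$

*Proof of Theorem 4.6.* For $s>0$, the measures $p_s$ and $p'_s$ have log-concave densities, by Prékopa's theorem.

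(a) For $0<s<T$, apply Lemma A.1 to the priors $p_s,p'_s$, with noise variance $T-s$, $\alpha=p_T$ and $\alpha'=p'_T$. This gives
$$W_2(p_s,p'_s)\le W_2(p_T,p'_T)+\sqrt{8T\beta(s)}.$$
Use $\beta(s)\le B(p,p')$ and let $s\to0$.

(b) We run the two reverse diffusions from a common initial law. Let $\nu=e^{\beta(T)}\sqrt{p_Tp'_T}$. As in (A.4),
$$\mathrm{KL}(\nu\|p_T)+\mathrm{KL}(\nu\|p'_T)=2\beta(T).$$
Let $(X_s)_{0\le s\le T}$ be Brownian motion started from $p$. Reweight its path law by $(d\nu/dp_T)(X_T)$, and let $\rho^{(s)}$ be the resulting law of $X_s$. Define $\rho'^{(s)}$ in the same way from $p'$. Then $\rho^{(T)}=\rho'^{(T)}=\nu$, and data processing gives
$$\mathrm{KL}(\rho^{(s)}\|p_s)+\mathrm{KL}(\rho'^{(s)}\|p'_s)\le2\beta(T)\qquad(0\le s\le T). \tag{A.7}$$

These measures have finite second moments. Indeed, $\nu$ is log-concave, and the reweighted increment $X_T-X_s$ has finite relative entropy with respect to a Gaussian. By the Markov property, the reweighting leaves the backward transitions unchanged. So for $0<s<t\le T$ we have $\rho^{(s)}=R^{p_s}_{t-s}\rho^{(t)}$, and likewise for $p'$.

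Set $\sigma_k=2^{-k/2}\sqrt T$ and $w_k=W_2(\rho^{(\sigma_k^2)},\rho'^{(\sigma_k^2)})$, so that $w_0=0$. Apply Lemma A.1 to the priors at time $\sigma_{k+1}^2$, with noise variance $\sigma_k^2/2$. By (A.7) and monotonicity of $\beta$,
$$w_{k+1}-w_k\le\sigma_k\Big(2\sqrt{\beta(T)}+2\sqrt{\beta(\sigma_{k+1}^2)}\Big)\le4\sigma_k\sqrt{\beta(\sigma_{k+1}^2)}\le20\int_{\sigma_{k+2}}^{\sigma_{k+1}}\sqrt{\beta(\sigma^2)}\,d\sigma.$$
The last step uses $\sigma_{k+1}-\sigma_{k+2}=(2^{-1/2}-2^{-1})\sigma_k\ge\sigma_k/5$.

Write $\rho=\rho^{(0)}$ and $\rho'=\rho'^{(0)}$. Sum over $k$. Continuity of the paths and lower semicontinuity of $W_2$ give
$$W_2(\rho,\rho')\le20\int_0^{\sqrt T}\sqrt{\beta(\sigma^2)}\,d\sigma.$$
By (A.7), $h^2(p,\rho)+h^2(p',\rho')\le\beta(T)$. Lemma A.3 supplies $q$ with $W_2(p,q)\le2W_2(\rho,\rho')$ and $h(q,\rho')\le\sqrt2\,h(p,\rho)$. By the triangle inequality and Cauchy–Schwarz,
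$$h^2(q,p')\le\big(\sqrt2\,h(p,\rho)+h(\rho',p')\big)^2\le3\beta(T).\qquad\square$$

*Proof of Theorem 4.3.* Let $T=\varepsilon^2m/(8D)$, so that $b(T)=D/m$. By (4.1) and $m\ge CD$, we have $\beta(T)\le2cD/m$.

Put $\sigma_*=\varepsilon\max\{\sqrt c/2,\sqrt{n/D}\}$. For $\sigma\le\sigma_*$, use $\beta(\sigma^2)\le B(p,p')\le cD/n$. For $\sigma_*\le\sigma\le\sqrt T$, (4.1) gives
$$h^2(p_{\sigma^2},p'_{\sigma^2})\le c\varepsilon^2/(8\sigma^2)\le1/2,$$
so $\beta(\sigma^2)\le c\varepsilon^2/(4\sigma^2)$. Since $T/\sigma_*^2\le m/n$,
$$\int_0^{\sqrt T}\sqrt{\beta(\sigma^2)}\,d\sigma\le\sigma_*\sqrt{\frac{cD}n}+\frac{\sqrt c\,\varepsilon}4\log_+\frac mn\le c\,\Gamma\varepsilon.$$
Theorem 4.6(b) gives $q$ with $W_2(p,q)\le40c\Gamma\varepsilon\le C\Gamma\varepsilon$ and $h^2(q,p')\le6cD/m$. With $q'=p'$, this is (A.3). $\square$

### A.4 Consequences and sharpness

*Proof of Corollary 4.4.* Since $\delta\le\min\{1/16,1/|\mathcal F|\}$, we have $\frac14e^{-D/4}\ge\frac14\sqrt\delta\ge\delta$.

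Let $p,p'\in\mathcal P$ be confusable at $(n',m',\mathcal Q)$, and suppose $\ell(p,p')>2\mathcal R_\ell(n',m',\mathcal Q)$. Some estimator then has loss below $\ell(p,p')/2$ with probability at least $1-\delta$ under either hypothesis. Choosing the hypothesis nearer to its output is a test with both errors at most $\delta$. This contradicts confusability.

Thus every confusable pair satisfies $\ell(p,p')\le2\mathcal R_\ell(n',m',\mathcal Q)$ for all $\ell$. On the event of Theorem 4.1, apply this to $(p,\hat p)$, using Theorem 4.2 or 4.3. $\square$

*Proof of Proposition 4.7.* Take the point masses $p$ at $0$ and $p'$ at $\theta>0$, where $\theta^2=8m^{-(\gamma-1)/\gamma}$.

Consider an input with noise level $t$. If $t=0$ or $\theta^2/(8t)\le t^{-\gamma}$, the law $p_t$ is permitted under both hypotheses, and we use it under both. Otherwise $t>m^{1/\gamma}$, and we use $p_t$ and $p'_t$, which satisfy $B=\theta^2/(8t)<1/m$. The total Bhattacharyya distance is at most $1$. Fact 1 gives the first claim.

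For the second claim, let $q\in\mathcal Q_{Ab}(p)$ and $X\sim q$. For $u\ge e$, put $t=u^2/(4\gamma\log u)$ and $E=\{|y|>u\}$. Then $p_t(E)\le2u^{-2\gamma}$, and
$$\tfrac12\,q(E)\le q_t(E)\le2p_t(E)+4h^2(q_t,p_t)\le4u^{-2\gamma}+4A\Big(\frac{4\gamma\log u}{u^2}\Big)^\gamma.$$
Since $\gamma>1$, this bounds $\mathbb EX^2$ by a constant depending only on $A$ and $\gamma$.

Next, integrate the odd function $\sin(y/\sqrt t)$ against $q_t-p_t$:
$$e^{-1/2}\big|\mathbb E\sin(X/\sqrt t)\big|\le2d_{\rm TV}(q_t,p_t)\le2\sqrt{2A}\,t^{-\gamma/2}.$$
Multiply by $\sqrt t$ and let $t\to\infty$. Dominated convergence gives $\mathbb EX=0$.

By translation, laws in $\mathcal Q_{Ab}(p')$ have mean $\theta$ and the same variance bound. Compare the sample mean with $\theta/2$. By Chebyshev's inequality, the error is $O(1/(m\theta^2))=O(m^{-1/\gamma})$. $\square$

*Proof of Proposition 4.8.* Let $Q$ be the law of the annotated data. Let $P$ be the law they would have if all bad samples came from $p$. By Fact 1,
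$$\mathrm{KL}(Q\|P)\le\sum_{k=1}^L\frac{m_k\varepsilon^2}{2t_k}=4LD.$$

Let $\Lambda(r)$ be the likelihood of candidate $r$, and put $S(r)=\sum_{k=0}^Lm_kB(p_{t_k},r_{t_k})$, omitting an empty block. Then
$$\mathbb E_P\sqrt{\Lambda(r)/\Lambda(p)}=e^{-S(r)}.$$
Candidates with $S(r)=\infty$ have zero likelihood almost surely. Since $\Lambda(\tilde p)\ge\Lambda(p)$, summing over the remaining candidates gives $\mathbb E_Pe^{S(\tilde p)}\le|\mathcal P|$. The Donsker–Varadhan inequality yields
$$\mathbb E_QS(\tilde p)\le\mathrm{KL}(Q\|P)+\log|\mathcal P|\le5LD.$$

By Markov's inequality, $\max_ks_k(p,\tilde p)\le S(\tilde p)<1600LD$ with probability at least $0.99$. Step 2 of Section A.1 now gives (4.1) with $cL$ in place of $c$. The last claim is Theorem 4.3 with constants $cL$ and $CL$. $\square$

### A.5 Auxiliary Lemmas

The first lemma is a form of the robust test in [14, 15]. We include a proof to fix the constants.

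**Lemma A.2.** *Let $f,g$ be densities and $\psi=(\sqrt g-\sqrt f)/(\sqrt g+\sqrt f)$. Let $Y_1,\dots,Y_N$ be independent, each with a law within squared Hellinger distance $h^2(f,g)/400$ of $f$. Then*
$$\Pr\Big(\sum_j\psi(Y_j)\ge0\Big)\le e^{-Nh^2(f,g)/150}.$$

*Proof.* Use a measure that dominates all the laws involved. Put $u=\sqrt f$, $v=\sqrt g$ and $\Delta=\|v-u\|_2$, so that $\Delta^2=2h^2(f,g)$. Let $w^2$ be the density of $Y_j$. Then $\|w-u\|_2\le\Delta/20$. Also $|\psi|\le1$ and $|u\psi|\le|v-u|$.

The identity
$$u^2\psi=\tfrac14(v^2-u^2)-\tfrac12(v-u)^2+\tfrac14(v-u)^2\psi$$
gives $\int u^2\psi\le-\Delta^2/4$. Writing $w^2-u^2=(w-u)^2+2u(w-u)$, we get
$$\mathbb E\psi(Y_j)\le-\frac{\Delta^2}4+\frac{\Delta^2}{400}+\frac{\Delta^2}{10}\le-\frac{\Delta^2}8.$$
Moreover, $\mathbb E\psi(Y_j)^2\le(\|u\psi\|_2+\|w-u\|_2)^2\le(21\Delta/20)^2$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, these bounds give $\mathbb Ee^{\psi(Y_j)/20}\le1-\Delta^2/300$. Multiply over $j$ and apply Markov's inequality. $\square$

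**Lemma A.3 (Exchanging reweighting and transport).** *For probability measures $p,\rho,\rho'$ with finite second moments, there is a probability measure $q$ with*
$$W_2(p,q)\le2W_2(\rho,\rho')\qquad\text{and}\qquad h^2(q,\rho')\le2h^2(p,\rho).$$

*Proof.* Let $K$ be the kernel of an optimal coupling from $\rho$ to $\rho'$. Move the part $p\wedge4\rho$ of $p$ by $K$ and leave the rest in place:
$$q=K(p\wedge4\rho)+(p-4\rho)_+.$$
The quadratic cost of this move is at most $4W_2^2(\rho,\rho')$.

Extend $h^2$ to finite measures by $h^2(u,v)=\frac12\int(\sqrt u-\sqrt v)^2$. This extension is jointly convex and homogeneous, hence subadditive, and kernels do not increase it. Since $K\rho=\rho'$,
$$h^2(q,\rho')\le\frac12\int\Big[\big(\sqrt{p\wedge4\rho}-\sqrt\rho\big)^2+(p-4\rho)_+\Big].$$
Where $p\le4\rho$, the integrand is $(\sqrt p-\sqrt\rho)^2$. Elsewhere it equals $p-3\rho$, and
$$2(\sqrt p-\sqrt\rho)^2-(p-3\rho)=(\sqrt p-2\sqrt\rho)^2+\rho\ge0.$$
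The integrand is therefore at most $2(\sqrt p-\sqrt\rho)^2$ everywhere. $\square$
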